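\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kt}{\tilde{\mathcal{K}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\km}{k_{\max}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Frequency Limit of the Effective Field Theory\\ for Fourier Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Fourier Neural Operator (FNO) discards all modes above a cutoff, and its activation creates them again. The effective field theory of Kim (2025) describes this post-truncation energy by a deterministic kernel, up to fluctuations that vanish with the width $n$. We determine how far in frequency such a description can reach. For every activation of polynomial growth, in every dimension and at every fixed depth, a randomly initialized FNO falls short of its kernel by a power of $n$ at frequencies $|f|\gg\log n$ where the log--log slope of the kernel is steeper than $(2+o(1))\log n$. The constant $2$ is optimal. As a consequence, no smooth non-polynomial activation has a four-point vertex that is bounded relative to its kernel, and every such activation that is analytic in a strip needs width $\exp(\Omega(|f|^{2/3}))$ at infinitely many frequencies. For $\tanh$ we find a sharp transition: the kernel is correct where it predicts an energy above $n^{-3+o(1)}$ and wrong below that level. In one dimension we also compute the spectrum beyond the transition, which increases with width, and we show that ReLU has no transition.
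\end{abstract}

\section{Introduction}

\subsection{Frequency Transfer in Fourier Neural Operators}
Each layer of an FNO \citep{Li21} multiplies finitely many Fourier modes by learned matrices, removes the other modes, and applies a pointwise activation. The energy above the cutoff therefore comes from the activation. \citet{Koshizuka24} gave a mean-field theory for randomly initialized FNOs, and \citet{deSouza25} constructed their Gaussian-process limit. \citet{Kim25} developed an effective field theory (EFT) in which the energy above the cutoff is a main observable. That work predicts this energy mode by mode for analytic and scale-invariant activations, and compares prediction and measurement on a logarithmic scale. It attributes the concentration of individual networks to the $O(1/n)$ suppression of the four-point vertex.

Agreement on a logarithmic scale is a statement about \emph{relative} error in a quantity that decays rapidly with frequency. We ask over which frequencies it can hold.

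\subsection{Finite-Width Theory for Neural Networks}
The $1/n$ expansion of \citet{Roberts22} fixes an observable and lets the width grow. Quantitative central limit theorems, such as those of \citet{Favaro25}, bound absolute errors, with rates no better than $1/n$. These results do not locate a failure at energy $n^{-3}$. At infinite width, \citet{Holzmuller26} relate the spectral decay of fully connected kernels to the smoothness of the activation.

The closest lower bounds that we know concern random Fourier features. \citet{Avron17} show that these features undersample the high frequencies of the Gaussian kernel and hence fail to approximate it spectrally. \citet{Cheng23} study their relative error for kernel distances. In that setting each feature is a plane wave, so its frequency can be read from its weights. An FNO channel is an arbitrary function of a random field, and in general it has energy at all frequencies.

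Two ideas from physics guide our analysis. \citet{Kraichnan67} argued that a turbulent spectrum which decays faster than any power must be intermittent, and \citet{Frisch81} traced such high-frequency bursts to complex singularities. Our lower bound is a rigorous counterpart of Kraichnan's argument for random networks, with the optimal constant. The transition that we find for $\tanh$ is of the type known from the random energy model \citep{Derrida81,BenArous05}.

\subsection{Contributions}
Our main result (Theorem~\ref{thm:main}) bounds the necessary width in terms of the predicted spectrum $\Kt$ alone. To reproduce $\Kt(f)$, a network needs
\[
n\;\gtrsim\;\min\Big\{\big(\Kt(f)/\Kt(tf)\big)^{\frac{1}{t^2-1}-o(1)},\;e^{c|f|}\Big\}\qquad\text{for each fixed }t>1 .
\]
No regularity of the activation is assumed. The exponent is optimal for every $t$, and the second entry of the minimum cannot be dropped. We then show that $\tanh$ attains the resulting bound for analytic activations (Theorem~\ref{thm:tanh}). Even the exact finite-width ensemble mean fails to describe a typical $\tanh$ network just beyond the transition, so higher-order corrections to the mean cannot move the transition. For scale-invariant activations in one dimension, the kernel is accurate at all frequencies (Theorem~\ref{thm:relu}). Table~\ref{tab} gives an overview.

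\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Activation (non-polynomial) & Kernel $\Kt(f)$ & Width needed at frequency $f$\\
\hline
ReLU, leaky ReLU ($d=1$) & $\asymp|f|^{-4}$ & bounded\\
any smooth one & faster than any power & unbounded\\
any one analytic in a strip & $\le e^{-(3/2-o(1))\alpha(f)}$ & $\ge e^{(1/2-o(1))\alpha(f)}$ infinitely often\\
$\tanh$ & $=e^{-(3/2+o(1))\alpha(f)}$ & $=e^{(1/2+o(1))\alpha(f)}$\\
GELU, erf & $\le Ce^{-c|f|}$ & $\ge e^{c|f|}$ infinitely often\\
\hline
\end{tabular}
\caption{Overview of the results. The function $\alpha(f)\asymp|f|^{2/3}$ is defined in \eqref{eq:alpha}.}\label{tab}
\end{table}

\section{Preliminaries}
We work on $\mathbb{T}^d=(\mathbb{R}/2\pi\mathbb{Z})^d$, with $\FT[w](f)=(2\pi)^{-d}\int w(x)e^{-if\cdot x}dx$. The retained modes form the box $\Lambda=\{f\in\mathbb{Z}^d:|f|_\infty\le\km\}$, where $\km\ge1$, and $N=|\Lambda|$. The letters $c,C$ denote positive constants that do not depend on width or frequency.

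\subsection{Band-Limited Gaussian Fields}
Let $p$ be an even nonnegative function on $\Lambda$, and let $\Lambda_+$ contain one point of each pair $\pm m\ne0$ in $\Lambda$. The \emph{Gaussian field with spectrum $p$} is
\begin{equation}\label{eq:field}
Z(x)=Z_\xi(x)=\sqrt{p(0)}\,\xi_0+\sum_{m\in\Lambda_+}\sqrt{2p(m)}\,\big(\xi_m\cos(m\cdot x)+\xi_{-m}\sin(m\cdot x)\big),
\end{equation}
where $\xi$ is standard Gaussian in $\mathbb{R}^N$. Its covariance is $\rho(x)=\sum_mp(m)e^{im\cdot x}$. For each $\eta\in(0,1)$, the Euclidean norm of $\xi$ satisfies
\begin{equation}\label{eq:tail}
\Pr(|\xi|>r)\le C_\eta\,e^{-(1-\eta)r^2/2}.
\end{equation}

Now let $p$ be strictly positive with total mass one. Define
\[
\Sigma=\sum_{m\in\Lambda}p(m)\,mm^{\top},\qquad |f|_*=(f^{\top}\Sigma^{-1}f)^{1/2},\qquad P_k=p^{*k}.
\]
Thus $|f|_*$ measures $f$ in units of the root-mean-square frequency of $Z$. With $p_{\min}=\min_\Lambda p$,
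\begin{equation}\label{eq:support}
P_k(f)\ge p_{\min}^k\quad\text{if }|f|_\infty\le k\,\km,\qquad P_k(f)=0\quad\text{otherwise}.
\end{equation}
Let $h_k$ be the orthonormal Hermite polynomials of the standard Gaussian measure, and let $\phi=\sum_ka_kh_k$ be square integrable. The classical identity $\E[h_k(Z(x))h_{k'}(Z(y))]=\delta_{kk'}\rho(x-y)^k$, which underlies the dual activations of \citet{Daniely16}, gives
\begin{equation}\label{eq:hermite}
\E\big|\FT[\phi(Z)](f)\big|^2=\sum_{k\ge0}a_k^2P_k(f).
\end{equation}

\subsection{Neural Operator}
\begin{definition}
Fix a bounded input $u:\mathbb{T}^d\to\mathbb{R}^{n_0}$. The pre-activations of the FNO of width $n$ are, for $i=1,\dots,n$,
\[
\mathcal{Z}^{(1)}_i=\sum_jW_{ij}u_j,\qquad \mathcal{Z}^{(l+1)}_i=\mathcal{Y}^{(l+1)}_i+\gamma_l\mathcal{Z}^{(l)}_i,
\]
\[
\FT[\mathcal{Y}^{(l+1)}_i](f)=\mathbf{1}_{\{f\in\Lambda\}}\sum_{j=1}^nR^{(l+1)}_{ij}(f)\,\FT[\sigma(\mathcal{Z}^{(l)}_j)](f).
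\]
The \emph{measured spectrum} of layer $l$ is
\[
\G_n^{(l)}(f)=\frac1n\sum_{j=1}^n\big|\FT[\sigma(\mathcal{Z}^{(l)}_j)](f)\big|^2,\qquad f\in\mathbb{Z}^d .
\]
\end{definition}

\paragraph{Modeling assumptions and scope.} We assume the following throughout.

\noindent\textbf{(A1) Activation and skips.} The function $\sigma$ is Borel, has polynomial growth and is not constant. The words ``constant'' and ``polynomial'' are meant up to null sets. The residual gains $\gamma_l$ are arbitrary real numbers, except that $\gamma_1=0$.

\noindent\textbf{(A2) Initialization.} The $W_{ij}$ are centered Gaussians of a fixed positive variance. The $R^{(l)}_{ij}(f)$ are centered Gaussians, circularly symmetric for $f\ne0$, with $\E|R^{(l)}_{ij}(f)|^2=C_R^{(l)}(f)/n>0$ on $\Lambda$. All weights are independent, apart from the constraint $R^{(l)}_{ij}(-f)=\overline{R^{(l)}_{ij}(f)}$.

\noindent\textbf{(A3) Non-degenerate input.} The quantity $\Kt^{(1)}(f):=\E\,\G_n^{(1)}(f)$, which does not depend on $n$, is positive on $\Lambda$.

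Assumption (A3) holds if $\FT[u]$ does not vanish on $\Lambda$, $\sigma$ is continuous, and the odd part of $\sigma$ has a nonzero derivative at $0$. Indeed, $w\mapsto\FT[\sigma(w\cdot u)](f)$ is then continuous and not identically zero.

\noindent\textbf{Covered architectures.} The choice $\gamma_l=0$ gives the truncated FNO of \citet{Kim25}, with a step, logistic or any other positive profile. Residual connections between Fourier layers are also covered.

\noindent\textbf{Not covered.} We need band-limited pre-activations for $l\ge2$. This excludes a pointwise linear branch and a skip connection from the lifted input. Depth, cutoff and profile stay fixed as $n\to\infty$, and all statements concern initialization.

\section{Kernel and Vertex beyond the Truncation}

\subsection{The Reduced Kernel}
Define recursively, on $\Lambda$,
\[
\K^{(2)}=C_R^{(2)}\Kt^{(1)},\qquad \K^{(l+1)}=C_R^{(l+1)}\Kt^{(l)}+\gamma_l^2\K^{(l)}\quad(l\ge2).
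\]
Here the \emph{reduced kernel} $\Kt^{(l)}(f)$, for $l\ge2$ and $f\in\mathbb{Z}^d$, is the value of $\E|\FT[\sigma(Z)](f)|^2$ when $Z$ has spectrum $\K^{(l)}$. By \eqref{eq:support} and \eqref{eq:hermite}, all these functions are positive on $\Lambda$. If $\sigma$ is not a polynomial and $l\ge2$, then $\Kt^{(l)}$ is positive on all of $\mathbb{Z}^d$.

Let $\PP$ be the law of the network. Let $\Q$ be the law under which $\mathcal{Z}^{(1)}$ is unchanged and the $\mathcal{Y}^{(l)}_i$ are Gaussian fields with spectra $C_R^{(l)}\Kt^{(l-1)}$, independent of each other and of $\mathcal{Z}^{(1)}$. Under $\Q$, the channels of layer $l\ge2$ are i.i.d.\ with spectrum $\K^{(l)}$. The following contiguity statement, proved in Appendix~\ref{app:A}, lets us work under $\Q$.

\begin{lemma}\label{lem:contig}
For every $l\ge1$ and $\eta>0$ there is $M$ such that, for all large $n$ and all events $E$ determined by $\mathcal{Z}^{(1)},\dots,\mathcal{Z}^{(l)}$,
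\[
\PP(E)\le\eta+M\,\Q(E)^{1/2}.
\]
In particular, $\Q(E_n)\to0$ implies $\PP(E_n)\to0$.
\end{lemma}

\paragraph{Remark (dependence on width).} By Lemma~\ref{lem:contig} and the law of large numbers, $\G^{(l)}_n(f)\to\Kt^{(l)}(f)$ in probability for each fixed $f$. Theorem~1 of \citet{Kim25} attaches a factor $n^{-(k-1)}$ to the $k$-th Taylor term of $\sigma$, which would make the post-truncation energy vanish as $n\to\infty$. Under (A2) there is no such factor. For example, $\sigma(z)=z+z^2$ gives $\Kt^{(l)}=2\K^{(l)}*\K^{(l)}$ outside $\Lambda$. We therefore test the kernel description in its correct form, with $\Kt^{(l)}$ as the prediction.

\subsection{The Four-Point Vertex}
From now on we fix a layer $l\ge2$ and drop the superscript. We normalize by
\[
q=\sum_{f\in\Lambda}\K(f),\qquad p=\K/q,\qquad \phi(z)=\sigma(\sqrt q\,z)=\sum_ka_kh_k(z),
\]
and let $Z$ be the unit-variance field \eqref{eq:field}. Put
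\[
X_f=\big|\FT[\phi(Z)](f)\big|^2,\qquad\text{so that}\qquad \Kt(f)=\E X_f .
\]
Under $\Q$, the spectrum $\G_n$ is the average of $n$ independent copies of $X$. Where $\Kt(f)>0$, we define the \emph{normalized vertex}
\[
\V(f)=\E X_f^2/\Kt(f)^2\ \ge1 .
\]
The next proposition, also proved in Appendix~\ref{app:A}, relates $\V$ and $\Kt$ to the ensemble quantities that the EFT computes.

\begin{proposition}\label{prop:ensemble}
Suppose that $\gamma_{l-1}=0$.
\begin{enumerate}
\item[(i)] For fixed $f$ with $\Kt(f)>0$, we have $\liminf_n\,n\operatorname{Var}_\PP\G_n(f)\ge(\V(f)-1)\Kt(f)^2$.
\item[(ii)] If $|\log\Kt(f_n)|=o(\sqrt n)$, then $\E_\PP\,\G_n(f_n)\ge(1-o(1))\Kt(f_n)$.
\end{enumerate}
\end{proposition}

\section{Results: Three Classes of Activations}

\subsection{Arbitrary Activations}
We first describe the mechanism informally. The polynomial $h_k$ oscillates at rate $\sqrt k$. To carry it to frequency $f$, a channel needs a gradient of about $s=|f|_*/\sqrt k$ standard deviations. Its contribution to the kernel is proportional to $P_k(f)\approx e^{-|f|_*^2/2k}$, whose log--log slope is $-s^2$. Hence the slope of the kernel reveals how steep the channels that produce it must be. The steepest of $n$ channels has $s^2\approx2\log n$. Appendix~\ref{app:B} makes this precise, uniformly in the activation.

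\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$ and $T>1$. There is $c\in(0,1]$, depending only on $(p,\epsilon,T)$, with the following property. For nonzero $f,g\in\mathbb{Z}^d$ with $\Kt(f)>0$ and $t:=|g|_*/|f|_*\in[1,T]$, put
\[
n_\star(f,g)=\min\Big\{\big(\Kt(f)/\Kt(g)\big)^{\frac1{t^2-1+\epsilon}},\ e^{c|f|_*}\Big\},
\]
where the first entry is $+\infty$ if $\Kt(g)=0$. Then:
\begin{enumerate}
\item[(i)] $\V(f)\ge c\,n_\star(f,g)$.
\item[(ii)] As $n\to\infty$, uniformly over all such pairs with $n\le n_\star(f,g)$,
\[
\PP\big(\G_n(f)\le n^{-\epsilon/6}\,\Kt(f)\big)\to1 .
\]
\end{enumerate}
\end{theorem}

For $t>1$, let $S=\log(\Kt(f)/\Kt(g))/\log t$ be the average downward log--log slope between $f$ and $g$. When $|f|\gg\log n$, the condition $n\le n_\star$ reads
\[
S\ \ge\ \frac{t^2-1+\epsilon}{\log t}\,\log n .
\]
The coefficient tends to $2$ as $\epsilon\to0$ and then $t\to1$. This is the slope limit stated in the abstract.

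Both entries in $n_\star$ are needed, and the exponent in the first is optimal.

\begin{proposition}\label{prop:sharp}
Fix any strictly positive normalized spectrum $p$.
\begin{enumerate}
\item[(i)] Let $|f|\to\infty$ and $|g|_*/|f|_*\to t>1$. For $\phi(z)=\sin(\omega z)$ with $\omega=|f|_*^{2/3}$,
\[
\V(f)\le e^{(1/2+o(1))\omega}=\big(\Kt(f)/\Kt(g)\big)^{\frac1{t^2-1}+o(1)} .
\]
\item[(ii)] For $\phi(z)=z^k$ and $f=k\,\km e_1$, we have $\Kt(2f)=0<\Kt(f)$ and $\V(f)\le9^k$.
\end{enumerate}
\end{proposition}

\subsection{Analytic Activations}
Let $|f_j|\to\infty$ and $w_j\to\infty$. We say that the kernel \emph{fails at $f_j$ up to width $w_j$} if two things hold. First, $\V(f_j)\ge w_j$ for large $j$. Second, $\G_{n_j}(f_j)/\Kt(f_j)\to0$ in probability whenever $n_j\to\infty$ and $n_j\le w_j$.

We call $\phi$ \emph{analytic in the strip of half-width $b$} if it is holomorphic on $|\Im z|<b$ and has polynomial growth on every narrower strip. In that case we set
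\begin{equation}\label{eq:alpha}
\alpha(f)=(2b|f|_*)^{2/3}.
\end{equation}
The two results of this subsection are proved in Appendix~\ref{app:C}.

\begin{corollary}\label{cor}
Suppose that $\sigma$ is not a polynomial. In each case below there are frequencies $f_j$ at which the kernel fails up to width $w_j$.
\begin{enumerate}
\item[(i)] $\sigma$ is smooth, each derivative has polynomial growth, and $w_j\to\infty$ is a suitable sequence. In particular, $\sup_f\V(f)=\infty$.
\item[(ii)] $\phi$ is analytic in the strip of half-width $b$, and $w_j=\exp((\frac12-\eta)\alpha(f_j))$ for any given $\eta\in(0,\frac12)$.
\item[(iii)] $\sigma$ is GELU or erf, and $w_j=e^{c|f_j|}$ for some $c>0$.
\end{enumerate}
\end{corollary}

The hyperbolic tangent attains the bound in (ii).

\begin{theorem}\label{thm:tanh}
Let $\sigma=\tanh$, so that $b=\pi/(2\sqrt q)$, and let $\epsilon\in(0,1)$.
\begin{enumerate}
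\item[(i)] $\log\Kt(f)=-(\frac32+o(1))\,\alpha(f)$ as $|f|\to\infty$.
\item[(ii)] As $n\to\infty$, in probability,
\[
\max_{f:\ \alpha(f)\le(2-\epsilon)\log n}\ \big|\G_n(f)/\Kt(f)-1\big|\to0 .
\]
\item[(iii)] If $\alpha(f_n)\ge(2+\epsilon)\log n$, then $\G_n(f_n)/\Kt(f_n)\to0$ in probability.
\item[(iv)] Let $d=1$ and $\km\ge2$. If $\alpha(f_n)\ge2\log n$, then
\[
-\log\G_n(f_n)=(1+o_\PP(1))\,\Psi_n,\qquad \Psi_n:=\log n+\frac{\pi|f_n|_*}{\sqrt{2q\log n}} .
\]
\end{enumerate}
\end{theorem}

The transition thus lies at
\[
|f|_*\sim\frac{\sqrt q}{\pi}(2\log n)^{3/2},\qquad\text{where}\qquad\Kt(f)=n^{-3+o(1)} .
\]
Part (i) reflects the classical link between analyticity in a strip and the decay of Hermite coefficients \citep{Hille40}. It shows that the slope $S$ over a short window is close to $\alpha(f)$. By part (ii), the constant $2$ in the slope limit therefore cannot be lowered.

Beyond the transition, part (iv) shows that a typical network has an exponentially decaying spectrum, although its kernel is a stretched exponential. At a given frequency in this range, $\Psi_n$ decreases with $n$, so widening the network increases the transferred energy on the logarithmic scale.

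Finally, suppose that layer $l$ has no skip connection. Combining Proposition~\ref{prop:ensemble}(ii) with parts (i) and (iii) gives
\[
\G_n(f_n)\big/\E_\PP\,\G_n(f_n)\to0\quad\text{in probability}
\]
whenever $\alpha(f_n)\ge(2+\epsilon)\log n$ and $|f_n|=o(n^{3/4})$. Computing the ensemble mean exactly would not repair the prediction.

\subsection{Scale-Invariant Activations}
A power-law spectrum has a bounded slope, so Theorem~\ref{thm:main} places no restriction on it. Appendix~\ref{app:D} shows that the kernel of a one-dimensional ReLU network is indeed accurate at every frequency.

\begin{theorem}\label{thm:relu}
Let $d=1$. Let $\sigma(z)=\sigma_+z$ for $z\ge0$ and $\sigma(z)=\sigma_-z$ for $z<0$, where $\sigma_+\ne\sigma_-$. Then $\Kt(f)\asymp(1+|f|)^{-4}$ and $\sup_f\V(f)<\infty$. For every sequence $f_n$,
\[
\G_n(f_n)/\Kt(f_n)=1+O_\PP(n^{-1/2}).
\]
\end{theorem}

\section{Conclusion}
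The post-truncation kernel of an FNO limits its own range of validity. Far above the cutoff, a network of width $n$ cannot follow a log--log slope steeper than $2\log n$, whatever its activation. For $\tanh$ this confines the kernel description to frequencies of order $(\log n)^{3/2}$, and the description holds throughout that range. For ReLU in one dimension it holds everywhere.

Our results are asymptotic, with constants that depend on the spectral profile, and they do not predict numerical thresholds at small widths. We leave open the regime in which the cutoff or the depth grows with the width, as well as architectures with a pointwise branch.

\appendix

\section{Proofs for Section 3}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:contig}]
We use induction on $l$. For $l=1$ the two laws agree. For $l\ge2$, let $H$ be the event that
\[
\big|\G^{(j)}_n(f)/\Kt^{(j)}(f)-1\big|\le B/\sqrt n\qquad\text{for all }j<l\text{ and }f\in\Lambda .
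\]
Under $\Q$, each $\G_n^{(j)}(f)$ is an average of $n$ i.i.d.\ variables with mean $\Kt^{(j)}(f)>0$ and finite variance. Hence $\Q(H^c)\le C/B^2$. By the induction hypothesis with $\eta/2$, we can fix $B$ so that $\PP(H^c)\le\eta$ for large $n$.

Under $\PP$, given the layers up to $j$, the fields $\mathcal{Y}^{(j+1)}_i$ are i.i.d.\ Gaussian with spectrum $C_R^{(j+1)}\G_n^{(j)}$. Each has $N$ independent real coordinates. Their variances are $1+\delta_m$ times those under $\Q$, where $\delta_m=\G_n^{(j)}(m)/\Kt^{(j)}(m)-1$ for $m\in\Lambda$.

For $|\delta|<1$, the likelihood ratio of $\mathcal{N}(0,1+\delta)$ to $\mathcal{N}(0,1)$ has second moment $(1-\delta^2)^{-1/2}$ under the latter law. So if all $|\delta_m|\le B/\sqrt n$ and $n\ge2B^2$, the conditional likelihood ratio $D_{j+1}$ of the whole layer has conditional second moment
\[
\prod_{m\in\Lambda}(1-\delta_m^2)^{-n/2}\le e^{NB^2}.
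\]
On $H$, the density of $\PP$ with respect to $\Q$ is $D=D_2\cdots D_l$. Conditioning layer by layer gives $\E_\Q[D^2\mathbf{1}_H]\le e^{lNB^2}$. By Cauchy--Schwarz, $\PP(E)\le\eta+e^{lNB^2/2}\Q(E)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ensemble}]
Condition on the layers before $l$. Since $\gamma_{l-1}=0$, the channels of layer $l$ are i.i.d. Each equals $\sqrt q\,Z_\xi$, where the $\xi_m$ are independent centered Gaussians with variances $1+\delta_m$. The previous proof shows that $\max_m|\delta_m|=O_\PP(n^{-1/2})$. Hence, if $r_n\to\infty$ and $r_n^2=o(\sqrt n)$, the conditional density of $\xi$ is $1+o_\PP(1)$ times the standard density, uniformly on $|\xi|\le r_n$.

(i) A variance equals half the mean square difference of two independent copies. Restricting both copies to $|\xi|\le r_n$, we see that the conditional variance of one channel's contribution is at least $(1-o_\PP(1))\operatorname{Var}X_f$. By the law of total variance, $n\operatorname{Var}_\PP\G_n(f)$ is at least the expectation of this nonnegative conditional variance. Since $\operatorname{Var}X_f=(\V(f)-1)\Kt(f)^2$, the claim follows.

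(ii) Polynomial growth gives $X_f\le C(1+|\xi|)^C$ uniformly in $f$, so $\E[X_f;|\xi|>r]\le Ce^{-r^2/4}$. Take $r_n^2=4|\log\Kt(f_n)|+\log n$. Then $\E[X_{f_n};|\xi|\le r_n]\ge(1-Cn^{-1/4})\Kt(f_n)$. The conditional mean of $\G_n(f_n)$ is therefore at least $(1-o_\PP(1))\Kt(f_n)$. It is also nonnegative, so we may take expectations.
\end{proof}

\section{Proofs for Theorem 1}\label{app:B}
In the remaining appendices we write $F=|f|_*$. We begin with three estimates obtained by classical methods. The first is the local limit theorem of Cram\'er--Richter type.

\begin{lemma}\label{lem:walk}
There are $c_0,C_0>0$, depending only on $p$, such that for all $k\ge1$ and $f\in\mathbb{Z}^d$ with $F\le c_0k$,
\[
\Big|\log\big(k^{d/2}P_k(f)\big)+\frac{F^2}{2k}\Big|\le C_0\Big(1+\frac{F^4}{k^3}\Big).
\]
\end{lemma}
\begin{proof}
Since $p$ is even, $\psi(\theta):=\log\sum_mp(m)e^{\theta\cdot m}=\frac12\theta^\top\Sigma\theta+O(|\theta|^4)$. For small $x=f/k$, the equation $\nabla\psi(\theta)=x$ has a solution $\theta=\Sigma^{-1}x+O(|x|^3)$. The tilted law $p_\theta(m)=p(m)e^{\theta\cdot m-\psi(\theta)}$ has mean $x$, and
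\[
P_k(f)=e^{-k(\theta\cdot x-\psi(\theta))}\,p_\theta^{*k}(f),\qquad \theta\cdot x-\psi(\theta)=\tfrac12|x|_*^2+O(|x|^4).
\]
Let $\chi_\theta$ be the characteristic function of $p_\theta$ after centering, and let $\Sigma_\theta$ be its covariance. Then $p_\theta^{*k}(f)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\chi_\theta(y)^k\,dy$. Uniformly for small $\theta$, we have $\chi_\theta(y)=1-\frac12y^\top\Sigma_\theta y+O(|y|^3)$. We also have $|\chi_\theta(y)|\le e^{-c|y|^2}$ on the cube, because $p_\theta$ is bounded below at $0,e_1,\dots,e_d$. Rescaling $y$ by $\sqrt k$ gives
\[
k^{d/2}p_\theta^{*k}(f)-\det(2\pi\Sigma_\theta)^{-1/2}\to0
\]
uniformly as $k\to\infty$. The finitely many remaining pairs $(k,f)$ have $P_k(f)>0$ by \eqref{eq:support}, provided $c_0$ is small.
\end{proof}

\begin{lemma}\label{lem:contour}
Let $\kappa=\max_{m\in\Lambda}|m|_*$, $f\ne0$, $\tau>0$ and $|\xi|\le r$. If $w$ is holomorphic near the rectangle $D=\{|\Re z|\le re^{\kappa\tau},\ |\Im z|\le r\tau e^{\kappa\tau}\}$, then
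\[
\big|\FT[w(Z_\xi)](f)\big|\le e^{-\tau F}\max_D|w| .
\]
\end{lemma}
\begin{proof}
Put $\theta=\Sigma^{-1}f/F$. Then $f\cdot\theta=F$, $\sum_mp(m)(m\cdot\theta)^2=1$, and $|m\cdot\theta|\le\kappa$ on $\Lambda$. For real $x$ and $|y|\le\tau$, Cauchy--Schwarz in \eqref{eq:field} gives
\begin{align*}
|\Re Z(x+iy\theta)|^2&\le r^2\sum_mp(m)\cosh^2(y\,m\cdot\theta)\le r^2e^{2\kappa\tau},\\
|\Im Z(x+iy\theta)|^2&\le r^2\sum_mp(m)\sinh^2(y\,m\cdot\theta)\le r^2\tau^2e^{2\kappa\tau}.
\end{align*}
Hence $s\mapsto\int w(Z(x+s\theta))e^{-if\cdot(x+s\theta)}dx$ is holomorphic near $|\Im s|\le\tau$. It is constant for real $s$, so it is constant. Evaluating at $s=-i\tau$ proves the bound.
\end{proof}

\begin{lemma}\label{lem:mehler}
For $k\ge1$ and real $x,y$, we have $|h_k(x+iy)|^2\le e\sqrt{k+1}\,\exp\big(x^2/2+2|y|\sqrt k\big)$.
\end{lemma}
\begin{proof}
For $0<\lambda<1$, Mehler's formula at the points $x\pm iy$ reads
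\[
\sum_j\lambda^j|h_j(x+iy)|^2=(1-\lambda^2)^{-1/2}\exp\Big(\frac{\lambda x^2}{1+\lambda}+\frac{\lambda y^2}{1-\lambda}\Big).
\]
With $\lambda=e^{-s}$ this gives $|h_k(x+iy)|^2\le(1+\frac1{2s})^{1/2}\exp(sk+x^2/2+y^2/s)$. Take $s=|y|/\sqrt k+1/k$.
\end{proof}

The next lemma is the central step. On a channel of size at most $r$, each Hermite order below about $F^2/r^2$ delivers only an exponentially small fraction of \emph{its own} mean energy to frequency $f$. Because the comparison is made order by order, it requires no information about the coefficients $a_k$.

\begin{lemma}\label{lem:low}
For $\delta\in(0,1)$ there are $A\ge1$ and $c_1>0$, depending only on $(p,\delta)$, with the following property. If $r\ge1$, $F\ge Ar^2$ and $|\xi|\le r$, then
\[
\big|\FT[h_k(Z_\xi)](f)\big|^2\le e^{-2c_1F}P_k(f)\qquad\text{for all }k\le k_0:=\frac{F^2}{(1+\delta)^2r^2}.
\]
\end{lemma}
\begin{proof}
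If $|f|_\infty>k\,\km$, both sides vanish. Otherwise $1\le k\le F^2$. Lemmas~\ref{lem:contour} and~\ref{lem:mehler}, together with $r^2\le F/A$, give for every $\tau>0$
\begin{equation}\label{eq:low}
\big|\FT[h_k(Z_\xi)](f)\big|^2\le2eF\exp\Big(-2\tau F+2\tau e^{\kappa\tau}r\sqrt k+\frac{e^{2\kappa\tau}F}{2A}\Big).
\end{equation}
Define $\tau_1$ by $e^{\kappa\tau_1}=\sqrt{1+\delta}$, and put $\mu=2\tau_1(1-(1+\delta)^{-1/2})>0$. Choose $B\ge1/c_0$ so that $1/(2B)+C_0/B^3\le\mu/4$.

\emph{Case $k\ge BF$.} We use $\tau=\tau_1$ and $r\sqrt k\le F/(1+\delta)$. The exponent in \eqref{eq:low} is then at most $-\mu F+F/A$. By Lemma~\ref{lem:walk}, $P_k(f)\ge e^{-C_0}F^{-d}e^{-\mu F/4}$. The ratio of \eqref{eq:low} to $P_k(f)$ is thus at most
\[
2e^{1+C_0}F^{d+1}\exp(-3\mu F/4+F/A).
\]
Since $F\ge A$, this is at most $e^{-\mu F/2}$ when $A$ is large.

\emph{Case $k<BF$.} By \eqref{eq:support}, $P_k(f)\ge p_{\min}^{BF}$. We use $\tau=\tau_2:=1+\frac B2\log(1/p_{\min})$ and $r\sqrt k\le F\sqrt{B/A}$. The ratio is now at most
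\[
2eF\exp\Big(-2F+F\Big[2\tau_2e^{\kappa\tau_2}\sqrt{B/A}+\frac{e^{2\kappa\tau_2}}{2A}\Big]\Big).
\]
Neither $B$ nor $\tau_2$ depends on $A$, so this is at most $e^{-F}$ when $A$ is large.

The lemma follows with $c_1=\min(\mu/4,1/2)$.
\end{proof}

\begin{lemma}\label{lem:key}
For $\epsilon\in(0,1)$ and $T>1$ there are $A,c_1>0$, depending only on $(p,\epsilon,T)$, with the following property. If $r\ge1$, $F\ge Ar^2$ and $t=|g|_*/F\in[1,T]$, then
\[
\E\big[X_f;\,|\xi|\le r\big]\le A\,e^{(t^2-1+\epsilon)r^2/2}\,\Kt(g)+A\,e^{-c_1F}\,\Kt(f).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:low} with $\delta=\epsilon/(6T^2)$. We are free to enlarge $A$. Split $\phi=\phi_{\rm lo}+\phi_{\rm hi}$, where $\phi_{\rm lo}=\sum_{k\le k_0}a_kh_k$. On $|\xi|\le r$, Cauchy--Schwarz and \eqref{eq:hermite} give
\[
\big|\FT[\phi_{\rm lo}(Z)](f)\big|^2\le(k_0+1)\,e^{-2c_1F}\sum_{k\le k_0}a_k^2P_k(f)\le2F^2e^{-2c_1F}\Kt(f)\le Ce^{-c_1F}\Kt(f).
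\]
Now let $k>k_0$. Since $k_0\ge F^2/(4r^2)$, we have
\[
\frac{|g|_*}k\le\frac{4T}A,\qquad\frac{|g|_*^4}{k^3}\le\frac{64\,T^4r^2}{A^2}.
\]
For large $A$, Lemma~\ref{lem:walk} therefore applies to both $f$ and $g$, and
\begin{align*}
\log\frac{P_k(f)}{P_k(g)}&\le2C_0+(t^2-1)(1+\delta)^2\frac{r^2}2+\frac{128\,C_0T^4r^2}{A^2}\\
&\le2C_0+(t^2-1+\epsilon)\frac{r^2}2 .
\end{align*}
Applying \eqref{eq:hermite} to $\phi_{\rm hi}$, we obtain
\[
\E\big|\FT[\phi_{\rm hi}(Z)](f)\big|^2=\sum_{k>k_0}a_k^2P_k(f)\le e^{2C_0}e^{(t^2-1+\epsilon)r^2/2}\,\Kt(g).
\]
We conclude with $X_f\le2|\FT[\phi_{\rm lo}(Z)](f)|^2+2|\FT[\phi_{\rm hi}(Z)](f)|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A,c_1$ from Lemma~\ref{lem:key} with $\epsilon/3$ in place of $\epsilon$. Let $c\le\min(1,c_1,1/(4A))$ and $\eta=\epsilon/(3T^2)$. For a real number $w$ with $e\le w\le n_\star(f,g)$, put $r^2=2(1+\eta)\log w$. The definition of $n_\star$ gives
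\[
F\ge4A\log w\ge Ar^2,\qquad e^{-c_1F}\le1/w,\qquad\Kt(g)\le w^{-(t^2-1+\epsilon)}\Kt(f).
\]
Also $(1+\eta)(t^2-1+\epsilon/3)\le t^2-1+2\epsilon/3$. Lemma~\ref{lem:key} and \eqref{eq:tail} now yield
\begin{equation}\label{eq:two}
\E[X_f;|\xi|\le r]\le2A\,w^{-\epsilon/3}\Kt(f),\qquad\Pr(|\xi|>r)\le Cw^{-1-\eta/2}.
\end{equation}

(i) Take $w=n_\star$. If $w$ exceeds a suitable constant, then \eqref{eq:two} and Cauchy--Schwarz give
\[
\tfrac14\Kt(f)^2\le\E[X_f;|\xi|>r]^2\le\E X_f^2\cdot C/w ,
\]
so $\V(f)\ge w/(4C)$. For smaller $n_\star$ we use $\V(f)\ge1$. Decreasing $c$, which can only decrease $n_\star$, covers both cases.

(ii) Take $w=n$. Under $\Q$, all $n$ channels satisfy $|\xi|\le r$, except with probability at most $Cn^{-\eta/2}$. Markov's inequality for the average of the variables $X_f\mathbf{1}_{\{|\xi|\le r\}}$ gives
\[
\Q\big(\G_n(f)>n^{-\epsilon/6}\Kt(f)\big)\le Cn^{-\eta/2}+2An^{-\epsilon/6}.
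\]
This bound is uniform in $(f,g)$, and Lemma~\ref{lem:contig} transfers the conclusion to $\PP$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) For a standard Gaussian $z$, integration by parts gives
\begin{equation}\label{eq:sine}
\E[e^{i\omega z}h_k(z)]=(i\omega)^ke^{-\omega^2/2}/\sqrt{k!}\,.
\end{equation}
So for $\sin(\omega z)$, the numbers $a_k^2$ vanish for even $k$ and equal the Poisson weights of mean $\omega^2$ for odd $k$. Fix a small $\eta>0$. The total weight of $|k/\omega^2-1|>\eta$ is at most $2e^{-c_\eta\omega^2}$, and the remaining weight tends to $1/2$. For the remaining $k$ we have $F^2/k=(1+O(\eta))\omega$ and $F^4/k^3=O(1)$. Applying Lemma~\ref{lem:walk} in \eqref{eq:hermite} and letting $\eta\to0$, we find
\[
\log\Kt(f)\sim-\omega/2,\qquad\log\Kt(g)\sim-t^2\omega/2 .
\]
Since $X_f\le1$, we have $\V(f)\le1/\Kt(f)$.

(ii) The claims on $\Kt$ follow from \eqref{eq:support} and \eqref{eq:hermite}. The coefficient $\FT[Z^k](f)$ is a polynomial of degree $k$ in $\xi$. Gaussian hypercontractivity \citep{Nelson73} gives $\E|Q|^4\le9^k(\E|Q|^2)^2$ for every such polynomial $Q$.
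\end{proof}

\section{Proofs for Corollary 1 and Theorem 2}\label{app:C}

\begin{lemma}\label{lem:strip}
Let $\phi$ be analytic in the strip of half-width $b$. For $\eta\in(0,1)$ and $\beta\ge1$ there are $C,r_0$ such that, for all $f\ne0$ and $r\in[r_0,\infty]$,
\[
\E[X_f^\beta;|\xi|\le r]\le C\exp\Big(-(1-\eta)\inf_{0<s\le r}\Big[\frac{s^2}2+\frac{\beta\,\alpha(f)^{3/2}}s\Big]\Big).
\]
For $r=\infty$ the infimum equals $\frac32\beta^{2/3}\alpha(f)$.
\end{lemma}
\begin{proof}
Choose $r_0\ge1$ with $(1-\eta)e^{\kappa b/r_0}\le1-\eta/2$. Apply Lemma~\ref{lem:contour} with radius $s=\max(|\xi|,r_0)$ and $\tau=(1-\eta)b/s$. The rectangle lies in $|\Im z|\le(1-\eta/2)b$, so
\[
X_f\le Cs^Ce^{-(1-\eta)2bF/s}.
\]
Recall that $2bF=\alpha(f)^{3/2}$. On $|\xi|\le r$, the variable $X_f^\beta$ is therefore at most $Cs^{C}e^{(1-\eta)s^2/2}$ times the claimed exponential. This prefactor has finite expectation. The unconstrained infimum is attained at $s=\beta^{1/3}\alpha(f)^{1/2}$.
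\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $\sigma$ is not a polynomial, $L(f):=-\log\Kt(f)$ is finite everywhere.

(i) Integration by parts in $x$ shows that $\Kt$ decays faster than any power. Hence the ratios $\Kt(2^je_1)/\Kt(2^{j+1}e_1)$ are unbounded. Apply Theorem~\ref{thm:main} along a subsequence on which they diverge, with $w_j=c\,n_\star$.

For (ii) and (iii), suppose that $\liminf_{|f|\to\infty}L(f)/F^\nu\ge a>0$ for some $\nu\in(0,1]$. Fix $t>1$ and $0<a'<a$. Put $f_j=\lfloor t^j\rfloor e_1$ and $F_j=|f_j|_*$. Then
\[
L(f_{j+1})-L(f_j)\ge a'(F_{j+1}^\nu-F_j^\nu)\qquad\text{for infinitely many }j,
\]
since otherwise summation would give $\limsup_jL(f_j)/F_j^\nu\le a'$. For these $j$,
\[
\log n_\star(f_j,f_{j+1})\ge\min\Big\{\Big(\frac{a'(t^\nu-1)}{t^2-1+\epsilon}-o(1)\Big)F_j^\nu,\ cF_j\Big\}.
\]
By choosing $a'$, then $t$, then $\epsilon$, we can make the displayed fraction arbitrarily close to $a\nu/2$.

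(ii) Lemma~\ref{lem:strip} gives the hypothesis with $\nu=2/3$ and $a=\frac32(2b)^{2/3}$. Then $\frac12a\nu F^\nu=\frac12\alpha(f)$, and Theorem~\ref{thm:main} applies.

(iii) Both functions are entire. Integrating the Gaussian density along vertical segments shows that they satisfy $|\sigma(x+iy)|\le C(1+|x|)e^{2y^2}$. Lemma~\ref{lem:contour}, with $r=|\xi|$ and a small fixed $\tau$, gives $X_f\le Ce^{-2\tau F}e^{|\xi|^2/4}$. So the hypothesis holds with $\nu=1$ and $a=2\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
We abbreviate $\alpha=\alpha(f)$. By Lemma~\ref{lem:contig}, it suffices to prove (ii)--(iv) under $\Q$.

\emph{(i) The kernel.} The upper bound is Lemma~\ref{lem:strip} with $\beta=1$. For the lower bound we use the classical sine transform
\[
\phi(z)=\tanh(\sqrt q\,z)=\frac1{\sqrt q}\int_0^\infty\frac{\sin(\omega z)}{\sinh(b\omega)}\,d\omega .
\]
By \eqref{eq:sine}, for odd $k$,
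\[
|a_k|=\frac1{\sqrt{q\,k!}}\int_0^\infty\frac{\omega^ke^{-\omega^2/2}}{\sinh(b\omega)}\,d\omega\ \ge\ c\,k^{-1/4}e^{-b\sqrt k}.
\]
The inequality follows from Stirling's formula after restricting to $[\sqrt k,\sqrt k+1]$, where $\omega^ke^{-\omega^2/2}\ge e^{-1}(k/e)^{k/2}$. Choose an odd $k=F^2/\alpha+O(1)$. Then
\[
2b\sqrt k=\alpha+o(1),\qquad F^2/(2k)=\alpha/2+o(1),\qquad F^4/k^3=O(1).
\]
Lemma~\ref{lem:walk} gives $\Kt(f)\ge a_k^2P_k(f)\ge c\,k^{-(d+1)/2}e^{-3\alpha/2}$.

\emph{(ii) Below the transition.} As $\beta\downarrow1$, we have $\frac32(\beta-\beta^{2/3})\sim(\beta-1)/2$. Fix $\beta\in(1,2]$ with
\[
\tfrac32(\beta-\beta^{2/3})<\frac{\beta-1}{2-\epsilon/2}.
\]
Lemma~\ref{lem:strip}, part (i) and the positivity of $\Kt$ give, for all $f$,
\[
\E X_f^\beta/\Kt(f)^\beta\le C\exp\Big(\frac{(\beta-1)\alpha}{2-\epsilon/2}\Big).
\]
The inequality of \citet{vonBahr65} states that $\E|\sum_iY_i|^\beta\le2\sum_i\E|Y_i|^\beta$ for independent centered $Y_i$ and $1\le\beta\le2$. For $\alpha\le(2-\epsilon)\log n$ it yields
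\[
\E_\Q\big|\G_n(f)/\Kt(f)-1\big|^\beta\le Cn^{-(\beta-1)\left(1-\frac{2-\epsilon}{2-\epsilon/2}\right)} .
\]
This is a negative power of $n$, and there are only $O((\log n)^{3d/2})$ such frequencies. Markov's inequality and a union bound prove (ii).

\emph{(iii) Above the transition.} Put $s_n=\sqrt{2\log n}$ and $J(s)=s^2/2+\alpha^{3/2}/s$, with $\alpha=\alpha(f_n)$. Then $\Psi_n=J(s_n)$. For the moment, assume only that $\alpha\ge s_n^2$. The function $J$ decreases on $(0,s_n]$, so for $r=(1+\eta)s_n$ we have $\inf_{s\le r}J(s)\ge\Psi_n/(1+\eta)$. By \eqref{eq:tail}, all channels satisfy $|\xi|\le r$ with probability tending to one. We apply Lemma~\ref{lem:strip} and Markov's inequality, and let $\eta\to0$. This gives, in every dimension,
\begin{equation}\label{eq:upper}
-\log\G_n(f_n)\ge(1-o_\Q(1))\,\Psi_n .
\end{equation}
Under the hypothesis of (iii), $y=s_n/\sqrt\alpha$ is bounded above by a constant less than $1$. Hence $\Psi_n=\alpha(y^2/2+1/y)\ge(\frac32+c)\alpha$. Comparing with (i) proves (iii).

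\emph{(iv) The spectrum beyond the transition.} In view of \eqref{eq:upper}, we need a lower bound on $\G_n(f_n)$. We will find one channel whose Fourier coefficient is dominated by a single pole. We may assume $f=f_n>0$. Put $v=\sqrt\Sigma$, so that $F=f/v$.

Let $\zeta^*\in\mathbb{R}^N$ have entries $\zeta^*_{-m}=m\sqrt{2p(m)}/v$ for $m\ge1$, and zero otherwise. This is a unit vector, and
\[
Z_{\zeta^*}(0)=0,\qquad Z'_{\zeta^*}(x)=v^{-1}\sum_mm^2p(m)\cos(mx).
\]
Thus $Z'_{\zeta^*}(0)=v$. Since $p(1),p(2)>0$, we have $|Z'_{\zeta^*}(x)|<v$ for $0<|x|\le\pi$.

Choose $x_0\in(0,\pi)$ with $Z'_{\zeta^*}\ge3v/4$ on $[-x_0,x_0]$. Let $\eta\in(0,\frac14)$ be any number so small that $|Z'_{\zeta^*}|\le(1-4\eta)v$ for $x_0\le|x|\le\pi$. By continuity there is a closed ball $\mathcal{B}$ around $\zeta^*$, of positive radius at most $\eta$, on which the following hold:
\begin{itemize}
\item $Z_\zeta'\ge v/2$ on $[-x_0,x_0]$, and $|Z'_\zeta|\le(1-3\eta)v$ for $x_0\le|x|\le\pi$;
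\item $Z_\zeta$ has a zero $x_\zeta\in[-x_0/2,x_0/2]$, whose slope $v_\zeta$ satisfies $|v_\zeta/v-1|\le\eta/4$.
\end{itemize}

Put $r=s_n/(1+2\eta)$ and $Y=(1+\eta)b/(rv)$. Uniformly for $\zeta\in\mathcal{B}$ and $0\le y\le Y$,
\[
rZ_\zeta(x-iy)=rZ_\zeta(x)-iry\,Z'_\zeta(x)+O(1/r).
\]
The function $\phi$ has simple poles at the odd multiples of $ib$, with residue $q^{-1/2}$, and it is bounded at any fixed distance from them. For large $n$ we distinguish three ranges of $x$.
\begin{itemize}
\item If $x_0\le|x|\le\pi$, then $|\Im rZ_\zeta(x-iy)|\le(1-\eta)b$.
\item If $|x|\le x_0$ and $|x-x_\zeta|\ge1/r$, then $|\Re rZ_\zeta(x-iy)|\ge v/4$.
\item If $|x-x_\zeta|\le1/r$, write $x-iy=x_\zeta+w/r$. Then $rZ_\zeta=v_\zeta w+O(1/r)$, uniformly for bounded $w$. In our strip $-\Im(v_\zeta w)\in[0,2b]$, so the only pole of $\phi$ that can be met is $-ib$. By Rouch\'e's theorem it is met exactly once, at $w=-ib/v_\zeta+O(1/r)$. On the line $y=Y$ we have $-\Im(v_\zeta w)\ge(1+\eta/2)b$.
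\end{itemize}
Consequently $\phi(rZ_\zeta)$ is uniformly bounded on the line $y=Y$, and it has exactly one pole per period in $0\le y\le Y$. This pole is simple, lies at depth $y\le(1+\eta/2)b/(rv)$, and has a residue of modulus at least $c/r$. Moving the contour to $y=Y$ gives
\[
\big|\FT[\phi(rZ_\zeta)](f)\big|\ge\frac cr\,e^{-(1+\eta/2)bF/r}-Ce^{-(1+\eta)bF/r}\ge e^{-(1+\eta)bF/r}.
\]
The last step holds for large $n$, because $2bF=\alpha^{3/2}\ge r^3$.

Finally, $\Pr(\xi\in r\mathcal{B})\ge c\,e^{-(1+\eta)^2r^2/2}$, and $n$ times this probability tends to infinity. So, with probability tending to one, some channel has $\xi\in r\mathcal{B}$. On that event,
\[
-\log\G_n(f_n)\le\log n+(1+\eta)(1+2\eta)\,\alpha^{3/2}/s_n\le(1+\eta)(1+2\eta)\,\Psi_n .
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Proof of Theorem 3}\label{app:D}
The function $\phi$ is a linear function plus a nonzero multiple of $|z|$. For $|f|>\km$, the variable $X_f$ is therefore a fixed positive multiple of $|\FT[\,|Z|\,](f)|^2$.

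A nonzero $Z$ has at most $2\km$ zeros. The second distributional derivative of $|Z|$ is thus a measure of total variation at most
\[
\int|Z''|+2\sum_{x:\,Z(x)=0}|Z'(x)|\le C|\xi| .
\]
Hence $X_f\le C|\xi|^2f^{-4}$, which gives $\Kt(f)\le Cf^{-4}$ and $\E X_f^2\le Cf^{-8}$.

For the lower bound, two integrations by parts show that the $k$-th Hermite coefficient of $|z|$ is
\[
\sqrt{2/\pi}\;h_{k-2}(0)\big/\sqrt{k(k-1)},\qquad k\ge2 .
\]
Since $h_{2j}(0)^2=\binom{2j}j4^{-j}$, we get $a_k^2\ge ck^{-5/2}$ for even $k\ge2$. For large $|f|$ and $k\in[f^2,2f^2]$, Lemma~\ref{lem:walk} gives $P_k(f)\ge c/|f|$. Summing over the even $k$ in this range in \eqref{eq:hermite} yields $\Kt(f)\ge cf^{-4}$.

At the finitely many remaining frequencies, $\Kt$ is positive and $\E X_f^2$ is finite. Thus $\Kt(f)\asymp(1+|f|)^{-4}$ and $\sup_f\V(f)<\infty$. By Chebyshev's inequality,
\[
\sup_f\ \Q\big(|\G_n(f)/\Kt(f)-1|>B/\sqrt n\big)\le C/B^2 ,
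\]
and Lemma~\ref{lem:contig} gives the statement under $\PP$. \qed

\end{document}
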